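# How Often Must a Near Minimax Optimal Adversary Switch in the Finite-Time 3-Expert Problem?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how simple an adversary can be while remaining near minimax optimal in prediction with three experts and binary gains. In every round that is not unanimous, one expert dissents from the other two. In $T$ rounds, the COMB adversary changes the dissenter $\Omega(\sqrt T)$ times in expectation. We show that, when $T$ is known and $1\ll m\ll T^{1/3}$, a cap of $m$ changes lowers the minimax regret by $(\gamma+o(1))\sqrt T/m^3$, where $\gamma=\frac{256}{81\pi^2}\sqrt{2/\pi}$. Hence about $(\gamma/\varepsilon)^{1/3}T^{1/6}$ changes are necessary and sufficient to come within a fixed $\varepsilon$ of the value of the game. For an oblivious adversary that does not know $T$ and must stay within a constant of the value at every horizon, the optimal expected number of changes is of order $T^{1/4}$.

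## 1 Introduction

This paper concerns prediction with expert advice. In each of $T$ rounds, a learner follows one of $K$ experts while an adversary gives each expert a gain of zero or one. The regret compares the learner's total gain with that of the best expert. For $K=2$, Cover's optimal adversary [7] sets the two experts against each other and tosses a coin in every round. For $K=3$, the adversary must also choose which expert to set against the other two. We call this expert the *dissenter*, and a change of dissenter a *switch*.

**Open Problems and Main Results.** Abbasi-Yadkori, Bartlett and Gabillon [1] proved that the **COMB** adversary, whose dissenter is the middle expert, forces regret within $12\log^2(T+1)$ of the value $V_T\sim\sqrt{8T/(9\pi)}$ of the game. They also found that **TWIN-COMB**, whose dissenter is the leader, does exactly as well. Both track the ranking of the experts and switch $\Omega(\sqrt T)$ times. The tie between them suggests that much of this tracking is wasted, since a dissenter can be kept at no cost until it falls to last place. We ask how far the number of switches can be reduced.

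Let $V_{T,m}$ be the minimax regret against gain sequences with at most $m$ switches. Theorem 1 shows that, as $m\to\infty$ with $m^3/T\to0$,
$$V_T-V_{T,m}=(\gamma+o(1))\frac{\sqrt T}{m^3},\qquad \gamma=\frac{256}{81\pi^2}\sqrt{\frac2\pi}\approx0.2555 .$$
One half of this is a new adversary, which we call LADDER. The other half is an explicit learner that exploits every sequence with few switches. In particular, the guarantee proved for COMB in [1] takes $\Theta(T^{1/6}/\log^{2/3}T)$ switches, and an additive error of one takes about $0.63\,T^{1/6}$.

COMB has the further merit of not using $T$, and this has a price. Theorem 2 shows that an oblivious adversary whose error is bounded over all horizons makes $\Omega(T^{1/4})$ switches in expectation by time $T$. A LADDER adversary attains this order.

**Related Works and Challenges.** Gravin, Peres and Sivan [10] introduced COMB and solved the three-expert game with a geometric horizon. Kobzar, Kohn and Wang [11] reduced the error term of [1] to $O(\log T)$. The limiting equation of Drenska and Kohn [8] has been solved for four experts [4] and five experts [5]. For six or more, no fixed rank-based split is globally optimal [6]. All these works let the adversary change its split freely. Switching budgets have been studied for the learner, for example in [3], but we know of no earlier bound for a budget on the adversary's split.

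Our potential is a lattice version of the three-expert "max potential" of [11], and one of its arguments is the random-walk index of [1, Proposition 1]. Controlling several walks by running one at a time is an old theme in probability [12]. Our use of a small correction to a frictionless value function follows the asymptotic analysis of fixed transaction costs [2].

Three difficulties are new. First, at $m\approx T^{1/6}$ the effect we measure is smaller than the error terms of [1, 11]. Second, the cap must hold on every path, although the demand for switches is random. Third, the reduction to balanced adversaries in [10] concerns the unconstrained game, so we must also rule out gains from biased coins and unanimous rounds.

**Notation:** $C$ and $c$ are positive absolute constants that may change between occurrences. We set
$$\mu=\sqrt{2/\pi},\qquad \beta_r=\frac{\mu}{4r^{3/2}},\qquad A(n)=\frac{256}{81\pi^2n^3},$$
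so that $\gamma=\mu A(1)$. Let $S_t$ be a simple random walk from $0$, and let $D_j$ be the first time it reaches $-j$. We use the following standard facts for $t,j\ge1$ (see [9]):
$$\max_kP(S_t=k)\le \mu t^{-1/2},\qquad P(S_t=j)\le Ct^{-1/2}e^{-j^2/(4t)},\tag{1}$$
$$P(D_j=t)=\tfrac jtP(S_t=j)=\tfrac12\big(P(S_{t-1}=j-1)-P(S_{t-1}=j+1)\big),\tag{2}$$
$$P(D_j>t)\ge c\min(1,j/\sqrt t).\tag{3}$$

## 2 The Game

Adding a common number to the three gains of a round does not change the regret. We therefore encode round $t$ by a step $\xi_t\in\{0,\pm e_1,\pm e_2,\pm e_3\}$. The step is $+e_i$ if only expert $i$ gains, $-e_i$ if only expert $i$ fails to gain, and $0$ if the round is unanimous. A *switch* is a non-unanimous round whose dissenter differs from that of the preceding non-unanimous round.

Let $X_t=\xi_1+\dots+\xi_t$. A learner chooses distributions $\tilde p_t$ on the experts as functions of the past steps. Its regret, averaged over its own draws, is
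$$\max_kX_{T,k}-\sum_{t\le T}\tilde p_t\cdot\xi_t .$$
We define $V_{T,m}$ as the minimum over learners of the maximum regret over sequences with at most $m$ switches, and $V_T=V_{T,T}$. By the minimax theorem, $V_{T,m}$ is also the largest expected regret that a random sequence with at most $m$ switches can force on every learner.

An adversary is *fair* if it chooses each dissenter from the past and each sign by a fair coin. It inflicts expected regret $E\max_kX_{T,k}$ on every learner.

COMB and TWIN-COMB are fair. Each earns expected regret $1/2$ in a round that starts with a tie for the lead, and zero in other rounds. With probability $1/2$, such a round moves the dissenter out of its required rank. Their expected number of switches is thus at least their regret minus one, which is $\Omega(\sqrt T)$.

### 2.1 Summary of the Approach

Section 3 writes the adversary's shortfall as a sum of nonnegative *slacks*. A dissent has positive slack only if the dissenter is last. With $r$ rounds left and all gaps of order $h$, that slack is of order $\beta_rh^2$.

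A LADDER adversary lets the dissenter fall $h$ below the others and then replaces it by the leader. Each switch costs about $\beta_rh^4$ and lets the sum of the coordinates descend by $3h$. The total descent is of order $\sqrt T$, which suggests $h\approx\sqrt T/m$ and a total cost of order $\sqrt T/m^3$.

Section 4 makes this precise. With $n$ switches left, the right depth is
$$h(r,n)=\frac{4\mu\sqrt r}{3n},\qquad\text{for which}\qquad \beta_rh^3=\tfrac34A(n),\quad \beta_rh^4=\frac{A(n)\mu\sqrt r}{n}.\tag{4}$$
Section 5 shows that no other use of the switches is better. Section 6 treats unknown horizons.

## 3 Reformulation with a Per-Step Slack

Let $Y_r$ have the law $q_r(k)=\frac12P(S_r=k)+\frac12P(S_{r+1}=k)$. For $k\in\mathbb Z$, put
$$F_r(k)=2E(Y_r-k)^+,\qquad H_r(k)=P(Y_r\ge k)+P(Y_r>k).$$
The function $F_r$ is convex, $F_r(0)\sim\mu\sqrt r$, and $H_r(0)=1$. For $k\ge0$ we have $F_0(k)=\frac12\mathbf 1_{k=0}$. The definitions give
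$$F_r(k\pm1)=F_{r+1}(k)\mp H_r(k),\quad F_{r+1}(k)=F_r(k)+q_r(k),\quad F_r(k)-F_r(k+1)=2P(Y_r>k).\tag{5}$$

The function $2q_r$ interpolates linearly between the values $P(S_r=k)$ with $k\equiv r\pmod 2$. So for $k\ge0$, identities (2) and (5) give
$$q_r(k)-q_r(k+1)=\frac{j\,P(S_{r+1}=j)}{2(r+1)},\qquad j\in\{k,k+1\},\quad j\equiv r+1\pmod 2,\tag{6}$$
$$\sum_{r<R}\big(q_r(k)-q_r(k+1)\big)=2P(Y_R>k)-\tfrac12\mathbf 1_{k=0}\le1.\tag{7}$$
In particular, $q_r$ is nonincreasing on $k\ge0$.

For $x\in\mathbb Z^3$ with ranked coordinates $x_{(1)}\ge x_{(2)}\ge x_{(3)}$, let
$$d=x_{(1)}-x_{(2)},\qquad z=x_{(1)}+x_{(2)}-2x_{(3)},\qquad U_r(x)=x_{(1)}+\tfrac12F_r(d)+\tfrac16F_r(z).$$
Let $p_r(x)$ give the ranked experts the probabilities
$$1-\tfrac12H_r(d)-\tfrac16H_r(z),\qquad \tfrac12H_r(d)-\tfrac16H_r(z),\qquad \tfrac13H_r(z).$$
These are in nonincreasing order, and tied experts receive equal probabilities. The *slack* of a step is
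$$s_r(x,\xi)=U_{r+1}(x)-U_r(x+\xi)+p_r(x)\cdot\xi .$$

**Lemma 1.** *We have $s_r(x,0)=\frac12q_r(d)+\frac16q_r(z)$. If expert $i$ is strictly last in $x$ or in $x\pm e_i$, then*
$$s_r(x,\pm e_i)=\tfrac16\big(3q_r(d)-q_r(z)-2q_r(z\mp1)\big).$$
*Otherwise $s_r(x,\pm e_i)=0$. All slacks are nonnegative.*

*Proof.* The first claim follows from (5). For a step $+e_i$, rank $i$ first among the experts tied with it. For a step $-e_i$, rank it last among them. The same ranking then sorts the new state.

If $i$ has rank one or two, both $d$ and $z$ change by one, and the first identity in (5) gives zero slack. Rank three occurs exactly when $i$ is strictly last before or after the step. In that case $d$ is unchanged and $z$ becomes $z\mp2$. By (5),
$$F_r(z\mp2)=F_{r+1}(z)\pm2H_r(z)+q_r(z)+2q_r(z\mp1),$$
which gives the formula. It is nonnegative because $z\mp1\ge d$ in this case. □

Write $u_T=U_T(0)=\frac23F_T(0)$. By (1) and (5), $u_{T+\ell}-u_T\le C\ell/\sqrt T$. For horizon $T$, let $\lambda_t=s_{T-t}(X_{t-1},\xi_t)$ be the slack of round $t$. For every sequence and every $\sigma\le T$, telescoping gives
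$$U_{T-\sigma}(X_\sigma)-\sum_{t\le\sigma}p_{T-t}(X_{t-1})\cdot\xi_t=u_T-\sum_{t\le\sigma}\lambda_t.\tag{8}$$
Since $U_0(x)\ge\max_kx_k$, it follows that $V_T\le u_T$.

**Lemma 2.** *A fair adversary with $\Delta=E\sum_{t\le T}\lambda_t$ forces expected regret at least $u_T-\Delta-C(\Delta^{1/2}T^{-1/4}+T^{-1/2})$.*

*Proof.* By (8), $EU_0(X_T)=u_T-\Delta$. The regret is therefore at least $u_T-\Delta-\frac13P(d(X_T)=0)$.

For $\ell\ge1$, identity (8) with horizon $T+\ell$ gives $EU_\ell(X_T)\le u_{T+\ell}$. Also $U_\ell-U_0\ge c\sqrt\ell\,\mathbf 1_{d=0}$. Hence
$$P(d(X_T)=0)\le C(\Delta+\ell/\sqrt T)/\sqrt\ell .$$
Take $\ell=\lceil\Delta\sqrt T\rceil+1$. □

From now on we describe the state relative to a *current dissenter* $i$. The *gap* $a\ge0$ is the distance between the other two experts. The *depth* $y=\min_{k\ne i}x_k-x_i$ says how far $i$ lies below both. A step $\pm e_i$ preserves $a$ and changes $y$ by $\mp1$.

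If $y\le0$, then $z=a-y$. If $y\ge0$, then $z=a+2y$ and $d=a$. By Lemma 1, a step $\pm e_i$ has zero slack when $y<0$. Otherwise, Lemma 1, (1) and (6) give
$$s_r(x,\pm e_i)\le\tfrac12\big(q_r(a)-q_r(a+2y+1)\big)\le\beta_{r+1}(2y+1)(a+y+1)\qquad(y\ge0),\tag{9}$$
$$s_r(x,\pm e_i)\ge\tfrac12\big(q_r(a)-q_r(a+2y-1)\big)\qquad(y\ge1).\tag{10}$$

## 4 The LADDER Adversaries

A LADDER adversary is fair and starts from a state with $y\le0$. It keeps its dissenter until the first time $\tau_0$ at which $y=0$, and then plays in cycles. Cycle $k$ starts at time $\tau_k$, with depth zero, gap $a_k$ and $r_k$ rounds left.

1. Choose $h_k\in\{1,2,\dots,\infty\}$, and keep the dissenter until its depth is $h_k$.
2. Make a leading expert the dissenter. The gap becomes $a_{k+1}=h_k$ and the depth becomes $-(a_k+h_k)$.
3. Keep the new dissenter until its depth is zero. This happens at time $\tau_{k+1}$.

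A cycle uses at most one switch, and it incurs slack only in part 1. The sum of the coordinates is a simple random walk. Cycle $k$ ends when this sum has first descended by $a_k+2h_k$.

### 4.1 The Cost of One Cycle

**Lemma 3.** *Condition on the past at the start of a cycle with parameters $a,h$ and $r\ge1$ rounds left.*

*(a) Its expected slack is at most $C\min\{\sqrt r,\ h^3(a+h)r^{-3/2}\}$.*

*(b) Let $h<\infty$, $1\le\ell\le r/2$ and $\rho\ge1$. The expected slack in those of its rounds that begin with at least $\rho$ rounds left is at most*
$$(1+C/h)\,\beta_{r-\ell}\,\frac{h^3(h+2a)}3+C\beta_\rho\frac{h^4(a+h)}{\sqrt\ell}.$$

*Proof.* Let $x$ be the starting state. The expected slack of all remaining rounds is $U_r(x)-EU_0(X_T)$. By Jensen's inequality this is at most $U_r(x)-\max_kx_k\le C\sqrt r$.

Now let $h<\infty$. For $0\le y<h$, let $P_t(y)$ be the probability that after $t$ steps the cycle is still in part 1 and has depth $y$. The Green function of the stopped walk gives $\sum_tP_t(y)\le2(h-y)$. Reflection, (1) and (2) give, for $t\ge1$,
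$$P_t(y)=P(S_t=y)-P(S_t=2h-y)\le Ch^2t^{-3/2}.$$
We also have
$$\sum_{y=0}^{h-1}2(h-y)(2y+1)(a+y+1)\le(1+C/h)\frac{h^3(h+2a)}3 .$$
For (b), use the last bound in (9), with the Green function for $t<\ell$ and the reflection bound for $t\ge\ell$.

For (a), the steps $t<r/2$ contribute at most $Ch^3(a+h)r^{-3/2}$ in the same way. For $t\ge r/2$ we have $P_t(y)\le Ch^2r^{-3/2}$. By (7), the middle expression in (9) sums to at most $2y+1$ over all remaining times. These steps therefore contribute at most $Ch^4r^{-3/2}$. □

### 4.2 Respecting the Cap on Every Path

**Lemma 4.** *Suppose that $r\ge1$ rounds are left, $y\le0$ and $a\le\sqrt r$. For every integer $n\ge0$, some LADDER adversary makes at most $n$ switches and has expected total slack at most*
$$C\sqrt r/(n+1)^3+C/\sqrt r .$$

*Proof.* Let $\Lambda$ be a large absolute integer and $n_k=n+\Lambda-k$. Take $h_k=\lceil\Lambda\sqrt{r_k}/n_k\rceil$ for $k<n$, and $h_n=\infty$. Say that cycle $k$ *occurs* if it starts with at least one round left.

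Given that cycle $k<n$ occurs, (3) bounds the probability that the next one occurs by $1-c\Lambda/n_k$. For $\Lambda$ large, this is at most $1-4/n_k\le(n_{k+1}/n_k)^4$. Hence
$$P(\text{cycle }k\text{ occurs})\le(n_k/n_0)^4.\tag{11}$$
By Lemma 3(a), cycle $n$ contributes at most $C\sqrt r/n_0^4$. For $k<n$, let $B_k=h_k^3(a_k+h_k)r_k^{-3/2}$ if cycle $k$ occurs, and $B_k=0$ otherwise. It remains to bound $\sum_kEB_k$.

**Case 1. $h_k\ge2$.** Here $\Lambda\sqrt{r_k}/n_k>1$. So $h_k\le2\Lambda\sqrt{r_k}/n_k$, and for $k\ge1$ also $a_k=h_{k-1}\le2\Lambda\sqrt r/n_k$. Thus $B_k\le C\sqrt r/n_k^4$ for $k\ge1$, while $B_0\le C\sqrt r/n_0^3$. By (11),
$$\sum_kE\big[B_k\mathbf 1_{h_k\ge2}\big]\le C\sqrt r/n_0^3.\tag{12}$$

**Case 2. $h_k=1$.** Here $B_k\le2r_k^{-3/2}+a_k\mathbf 1_{a_k\ge2}\,r_k^{-3/2}$.

Measure time from the start of the strategy. The $\tau_k$ are distinct first passage times of the coordinate sum, and $\sum_jP(D_j=t)\le t^{-1/2}$ for $t\ge1$ by (2). The first terms therefore have expected sum at most
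$$C\sum_{t<r}(t+1)^{-1/2}(r-t)^{-3/2}\le C/\sqrt r .$$

For the second terms, (1) and (2) give $P(D_j=t)\le C\min(j,\sqrt t)\,t^{-3/2}$. Splitting at time $R/2$, we obtain for $j\ge0$ and $R\ge1$
$$E\big[(R-D_j)^{-3/2};\,D_j<R\big]\le C\min(j+1,\sqrt R)\,R^{-3/2}.$$
For $k=0$, the second term thus has mean at most $Ca_0/r\le C/\sqrt r$. For $k\ge1$, condition on the past at $\tau_{k-1}$ and take $j=a_{k-1}+2h_{k-1}$ and $R=r_{k-1}$. The conditional mean is at most $CB_{k-1}\mathbf 1_{h_{k-1}\ge2}$, and (12) applies. □

Apply Lemmas 2 and 4 from the origin. For all $T\ge1$ and $m\ge0$, we get
$$u_T-V_{T,m}\le\frac{C\sqrt T}{(m+1)^3}+\frac C{\sqrt T},\qquad\text{and hence}\qquad 0\le u_T-V_T\le\frac C{\sqrt T}.\tag{13}$$

### 4.3 The Sharp Constant

**Proposition 1.** *As $m\to\infty$ with $m^3/T\to0$, we have $V_{T,m}\ge u_T-(\gamma+o(1))\sqrt T/m^3$.*

*Proof.* Fix a small $\delta>0$ and put $\omega=\sqrt T/m^4$. The symbols $O$ and $o$ may depend on $\delta$, but they are uniform over cycles and histories. Let $\rho=\lceil\delta^8T\rceil$ and $n_k=m-\lceil\delta m\rceil-k$. Define $k^*$ by $n_{k^*}=\lceil\delta^2m\rceil$.

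In a first stage, play LADDER with $h_k=\lceil h(r_k,n_k)\rceil$ until time $\min(\tau_{k^*},T-\rho)$. If the depth is positive at that time, carry out the switch of the unfinished cycle at once. The gap is then $O(\sqrt T/m)$, which is at most $\sqrt\rho$ for large $m$. In a second stage, use Lemma 4 with $\lceil\delta m\rceil$ switches. The total number of switches is at most $m$.

For the analysis, define $r_k$ as if the first stage were not interrupted. Let $e(r)=E|S_r|$ for $r>0$ and $e(r)=0$ otherwise, and put $\Phi_k=A(n_k)e(r_k)$. Let $J$ be the first $k$ for which $k=k^*$ or $r_k\le\rho$.

Consider a cycle $k<J$ and drop its index. Then $h$ is of order $\sqrt T/m$, $a=O(h)$, and $A(n)h$ is of order $\omega$. By (4) and Lemma 3(b) with $\ell=\lceil T/m\rceil$, the expected slack of the cycle within the first stage is at most
$$\tfrac14A(n)(h+2a)+o(\omega).$$

Put $j=a+2h$. Stopping the walk at $D_j$ gives
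$$E\,e(r-D_j)=E|j+S_r|-j=e(r)-j+E(j-|S_r|)^+\le e(r)-j+Cj^2/\sqrt r .$$
Also $A(n-1)=A(n)(1+3/n+O(n^{-2}))$ and $3e(r)/n=(\frac94+o(1))h$. So the conditional mean of $\Phi_{k+1}-\Phi_k$ is at most $A(n)(\frac94h-a-2h)+o(\omega)$.

The two bounds add up to $\frac12A(n)(h-a)+o(\omega)$. This is $O(\omega)$ for $k=0$. For $k\ge1$ it is at most $o(\omega)$, because $a=h_{k-1}\ge h(r,n+1)=h-o(h)$. Summing over at most $m$ cycles,
$$E[\text{first-stage slack}+\Phi_J]\le\Phi_0+o(m\omega)=\big(\gamma(1-\delta)^{-3}+o(1)\big)m\omega .$$

If $r_J>\rho$, then $J=k^*$ and the second stage costs at most $C\sqrt{r_J}/(\delta m)^3+C/\sqrt\rho$. For small $\delta$ the first term is at most $\Phi_J$, since $\Phi_J\ge c\sqrt{r_J}/(\delta^2m)^3$. If $r_J\le\rho$, the second stage lasts $\rho$ rounds and costs at most $C\delta m\omega+C/\sqrt\rho$.

Since $T^{-1/2}=o(m\omega)$, the expected total slack is at most $(\gamma+C\delta+o(1))m\omega$. Apply Lemma 2 and let $\delta\to0$. □

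## 5 A Learner that Exploits the Cap

### 5.1 An Inequality for Consecutive Gaps

An adversary might alternate large and small depths, since a small gap makes the next descent cheaper. The next lemma is what rules out a gain from this. Define the nondecreasing function
$$\varphi(\alpha)=2\alpha-\tfrac23\alpha^2\quad(0\le\alpha\le\tfrac32),\qquad\varphi(\alpha)=\tfrac32\quad(\alpha\ge\tfrac32).$$

**Lemma 5.** *For all $\alpha,\eta\ge0$,*
$$\varphi(\alpha)+4\eta-\tfrac23\alpha\eta^3-\tfrac13\eta^4\le3+\varphi(\eta).$$

*Proof.* If $\eta\ge\frac32$, then $\varphi(\alpha)\le2\alpha\le\frac23\alpha\eta^3$ and $4\eta-\frac13\eta^4\le\frac{69}{16}<\frac92$, which suffices.

Let $\eta\le\frac32$. The left side is nonincreasing in $\alpha$ beyond $\frac32$, so assume $\alpha\le\frac32$. Maximizing a quadratic gives $\varphi(\alpha)-\frac23\alpha\eta^3\le\frac16(3-\eta^3)^2$. Finally,
$$6\big(3+\varphi(\eta)-4\eta+\tfrac13\eta^4\big)-(3-\eta^3)^2=(\eta-1)^2(9+6\eta-\eta^2-2\eta^3-\eta^4).$$
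The last factor is concave on $[0,\frac32]$ and positive at both ends. □

### 5.2 The Corrected Potential and the Learner

In this subsection, $m\to\infty$ with $m^2/T\to0$, and $\delta\in(0,\frac12)$ is fixed. The symbols $O$ and $o$ may depend on $\delta$, and are uniform over rounds and sequences. Put
$$\omega=\sqrt T/m^4,\qquad\rho=\lceil\delta^4T\rceil,\qquad L=\delta^{-10},\qquad Z=\sqrt T/m^{1/3}.$$

Fix any sequence with at most $m$ switches. Let $\sigma$ be the first time at which $\rho$ rounds are left or $z\ge\delta^{-4}\sqrt T$. The current dissenter is the most recent one, and is initially expert 1. If it has changed $N\le m+1$ times so far, set $n=(1+\delta)m+1-N\ge\delta m$. With $r$ rounds left, set $h=h(r,n)$. Up to time $\sigma$, the depth $h$ is of order $\sqrt T/m$, so $h\to\infty$ and $h=o(Z)$. By (4), $\beta_rh^4\le\delta^{-4}\omega$.

Fix a smooth $\chi_0:\mathbb R^3\to[0,1]$ that equals one on the unit ball and zero outside the ball of radius two. Let $\chi(x)=\chi_0((x-\bar x\mathbf 1)/Z)$, where $\bar x$ is the mean coordinate. With $\tilde a=\min(a,Lh)$, define
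$$f(y)=\Big(4h^3y-\tfrac23\tilde a\,((y-2)^+)^3-\tfrac13((y-2)^+)^4\Big)^+,$$
$$\Psi=A(n)F_r(z)+\beta_r\big[f(y)+h^4\varphi(a/h)\chi(x)\big].$$
The first term estimates what the cap will still cost the adversary. We call the second term the *correction*.

The function $f$ vanishes outside $0<y<3h+2$. So the bracket is $O(h^4)$, and it is $O(h^3)$-Lipschitz in $y$, in $h$, and in the argument of $\chi$. This has three consequences:

- Lowering $r$ by one changes the correction by $O(\omega/T)$.
- Lowering $n$ by one changes the correction by $O(\omega/m)$.
- A round with a step of the current dissenter changes $\Psi$ by $O(m^{-3})=o(\omega)$.

Let $\Psi_t$ be the value of $\Psi$ after round $t$. Before round $t$, with current dissenter $i$, let $\Psi^\pm$ be the values that would result from the steps $\pm e_i$. Choose $j\ne i$ and set
$$b_t=\tfrac12(\Psi^+-\Psi^-)(e_i-e_j).$$
This vector depends only on the past, has coordinate sum zero, and is $O(m^{-3})$.

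**Lemma 6.** *For every sequence with at most $m$ switches,*
$$\sum_{t\le\sigma}b_t\cdot\xi_t\le\Psi_\sigma-\Psi_0+(1+o(1))\sum_{t\le\sigma}\lambda_t+(4\delta+o(1))m\omega .$$

*Proof.* It suffices to show, for each $t\le\sigma$, that
$$\Psi_t-\Psi_{t-1}-b_t\cdot\xi_t\ge-(1+o(1))\lambda_t-O(\omega m^{2/3}/T)-(4\delta+o(1))\,\omega\,\mathbf 1\{\text{the dissenter changes}\}.$$
All variables below refer to the start of the round.

**Case 1. The round is unanimous.** The first term of $\Psi$ drops by $A(n)q_{r-1}(z)$. By Lemma 1, this is at most $\lambda_t$ for large $m$. The correction changes by $O(\omega/T)$.

**Case 2. The current dissenter moves.** For either sign, the left side equals $\frac12(\Psi^++\Psi^-)-\Psi_{t-1}$. The two possible new values $z^\pm$ of $z$ are $z\pm1$ if $y<0$, are $z\mp2$ if $y>0$, and are $z+1$ and $z+2$ if $y=0$. Therefore
$$\tfrac12\big(F_{r-1}(z^+)+F_{r-1}(z^-)\big)-F_r(z)\ge-\tfrac32\mathbf 1_{y=0}.\tag{14}$$
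For $y\ne0$ this follows from (5) and convexity. For $y=0$, the left side is $-H_{r-1}(z)-P(Y_{r-1}>z+1)\ge-\frac32$.

The gap $a$ is unchanged, so the term containing $\chi$ contributes $O(\omega/Z^2)=O(\omega m^{2/3}/T)$.

It remains to consider $G=\frac12(f(y-1)+f(y+1))-f(y)$. At $y=0$ we have $\beta_rG=2\beta_rh^3=\frac32A(n)$, which cancels the loss from (14). At any other $y$ with $f(y)=0$, we have $G\ge0$. If $f(y)>0$, then $1\le y<3h+2$. Bounding the second derivative of the expression inside the positive part on $[y-1,y+1]$ gives
$$G\ge-2(y-1)(\tilde a+y-1).$$

We show that the slack pays for this. By (6) and the local central limit theorem, for $0\le k\le\delta^{-4}\sqrt T$,
$$q_{r-1}(k)-q_{r-1}(k+1)\ge(2-o(1))\beta_r\,k\,e^{-(k+1)^2/(2r)}\ge(2-o(1))\beta_r\min\{k,(L+10)h\}.$$
For the last inequality, the exponential is $1-o(1)$ when $k\le Z$. When $k>Z$, it is bounded below and $k/h\to\infty$. Now (10) gives
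$$\lambda_t\ge(1-o(1))\beta_r\sum_{l=0}^{2y-2}(\tilde a+l)=(1-o(1))\beta_r(2y-1)(\tilde a+y-1),$$
as required.

**Case 3. The dissenter changes.** First name the new dissenter and lower $n$, with $x$ and $r$ fixed, and then make the step. The step, the term $b_t\cdot\xi_t$ and the change of $h$ each contribute $o(\omega)$.

Lowering $n$ raises the first term of $\Psi$ by at least $3A(n)F_r(z)/n\ge0$. If $\chi(x)>0$, then $z=O(Z)$ and $F_r(z)=(1+o(1))\mu\sqrt r$. By (4), the rise is then at least $(3-o(1))\beta_rh^4$.

Let $a'$ be the new gap. The new value of $f$ is nonnegative, so the correction drops by at most $\beta_rQ$, where
$$Q=f(y)+h^4\chi(x)\big(\varphi(a/h)-\varphi(a'/h)\big).$$

*Case 3.1. $f(y)>0$ and $a\le Lh$.* Then $z=O(h)$, so $\chi(x)=1$. The old dissenter is strictly last, so $a'\ge y$. Lemma 5 with $\alpha=a/h$ and $\eta=(y-2)^+/h\le a'/h$ gives $Q\le3h^4+8h^3$. The rise covers this up to $o(\omega)$.

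*Case 3.2. $f(y)=0$ or $a>Lh$.* Then
$$f(y)\le h^4\max_{\eta\ge0}\big(4\eta-\tfrac23L\eta^3\big)+8h^3\le4\delta^5h^4+8h^3,$$
so $\beta_rf(y)\le(4\delta+o(1))\omega$. The other term of $Q$ is at most $\frac32h^4\chi(x)$, and the rise covers it. □

**Proposition 2.** *As $m\to\infty$ with $m^2/T\to0$, we have $V_{T,m}\le u_T-(\gamma-o(1))\sqrt T/m^3$.*

*Proof.* Let $w=6A(\delta m)$. In rounds $t\le\sigma$, the learner plays
$$\tilde p_t=(1-w)\,p_{T-t}(X_{t-1})+w\,p_{T+3\rho-t}(X_{t-1})-(1-\delta)b_t .$$
Afterwards it plays $p_{T-t}(X_{t-1})$. For $t\le\sigma$, each coordinate of $p_{T-t}(X_{t-1})$ is at least $\frac13H_{T-t}(z)$. By the central limit theorem, this is bounded below in terms of $\delta$. Since $w$ and $b_t$ tend to zero, $\tilde p_t$ is a distribution for large $m$.

Slacks are nonnegative, so the regret is at most $U_{T-\sigma}(X_\sigma)-\sum_{t\le\sigma}\tilde p_t\cdot\xi_t$. Put $\Gamma=U_{T+3\rho-\sigma}(X_\sigma)-U_{T-\sigma}(X_\sigma)\ge0$. By (8) with horizons $T$ and $T+3\rho$, the regret is at most
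$$(1-w)\Big(u_T-\sum_{t\le\sigma}\lambda_t\Big)+w\,u_{T+3\rho}-w\Gamma+(1-\delta)\sum_{t\le\sigma}b_t\cdot\xi_t .$$

Now insert Lemma 6. The total coefficient of the slacks is negative for large $m$, and $w(u_{T+3\rho}-u_T)\le C\delta m\omega$. As $\Psi_\sigma\ge0$, the regret is at most
$$u_T-(1-\delta)\Psi_0+(\Psi_\sigma-w\Gamma)+(C\delta+o(1))m\omega .$$
Here $\Psi_0=(\gamma(1+\delta)^{-3}+o(1))m\omega$. Also $\Psi_\sigma\le A(\delta m)F_{T-\sigma}(z)+O(\omega)$, with $z$ taken at time $\sigma$.

If $z\ge\delta^{-4}\sqrt T$, then $F_{T-\sigma}(z)\le EY_{T-\sigma}^2/(2z)\le\delta^4\sqrt T$. So $\Psi_\sigma\le(C\delta+o(1))m\omega$.

Otherwise $T-\sigma=\rho$. For a standard normal $W$, the central limit theorem gives $F_r(k)=2\sqrt r\,E(W-k/\sqrt r)^++o(\sqrt r)$ uniformly in $k$. Thus $F_{4\rho}(z)\ge2F_\rho(z)-o(\sqrt T)$, and
$$w\Gamma\ge A(\delta m)\big(F_{4\rho}(z)-F_\rho(z)\big)\ge\Psi_\sigma-o(m\omega).$$

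In both cases the regret is at most $u_T-(\gamma-C\delta-o(1))m\omega$. Let $\delta\to0$. □

### 5.3 Minimax Regret with $m$ Switches

We can now state the main result.

**Theorem 1.** *Consider three experts with binary gains and a known horizon $T$. Let $\gamma=\frac{256}{81\pi^2}\sqrt{2/\pi}$.*

*(a) As $m\to\infty$ with $m^3/T\to0$,*
$$V_T-V_{T,m}=(\gamma+o(1))\frac{\sqrt T}{m^3}=\Big(\frac{128}{27\pi^2}+o(1)\Big)\frac{V_T}{m^3}.$$

*(b) There are absolute constants $c,C>0$ such that $c\sqrt T/m^3\le V_T-V_{T,m}\le C\sqrt T/m^3$ whenever $1\le m\le cT^{1/3}$.*

*(c) If $\varepsilon_T\sqrt T\to\infty$ and $\varepsilon_T/\sqrt T\to0$, the least $m$ with $V_{T,m}\ge V_T-\varepsilon_T$ is $(1+o(1))(\gamma/\varepsilon_T)^{1/3}T^{1/6}$.*

*Proof.* Part (a) combines Propositions 1 and 2 with (13) and $V_T\sim\frac23\mu\sqrt T$.

The upper bound in (b) follows from (13). By (a), there are $m_0$ and $c_0>0$ such that $V_T-V_{T,m}\ge\frac\gamma2\sqrt T/m^3$ for $m_0\le m\le c_0T^{1/3}$. For $m<m_0$, use $V_{T,m}\le V_{T,m_0}$ and take $c$ small enough.

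Part (c) follows from (a), since $V_{T,m}$ is nondecreasing in $m$. □

## 6 The Case of an Unknown Horizon

A *horizon-free adversary* is a law on infinite gain sequences that does not depend on the learner's play. COMB is an example. Such an adversary has *error at most $B$* if, for every $T$, it forces expected regret at least $V_T-B$ on every learner in the first $T$ rounds. Let $N_T$ be its number of switches in those rounds.

**Theorem 2.** *Consider three experts with binary gains.*

*(a) The LADDER adversary with $h_k=k+1$ is horizon-free, has error at most $C$, and satisfies $EN_T\le CT^{1/4}$ for all $T$.*

*(b) Every horizon-free adversary with error at most $B$ satisfies $EN_T\ge cT^{1/4}/\sqrt{B+1}$ for all sufficiently large $T$.*

*Proof.* **(a)** Here $a_k=k$, so $\tau_k$ is the first time the coordinate sum reaches $-k(3k+1)/2$. By the maximal form of Hoeffding's inequality, $P(\tau_k\le T)\le e^{-ck^4/T}$. Summing over $k$ gives $EN_T\le CT^{1/4}$.

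By Lemma 3(a), cycle $k$ costs at most $C\min\{\sqrt{r_k},(k+1)^4r_k^{-3/2}\}$. The cycles that start by time $T/2$ therefore cost at most
$$CT^{-3/2}\sum_k(k+1)^4e^{-ck^4/T}\le C.$$
For $T/2<t<T$, facts (1) and (2) give $P(\tau_k=t)\le Ck^2T^{-3/2}e^{-ck^4/T}$. Also $\sum_{r\ge1}\min\{\sqrt r,h^4r^{-3/2}\}\le Ch^3$. So the later cycles cost at most
$$CT^{-3/2}\sum_k(k+1)^5e^{-ck^4/T}\le C.$$
Lemma 2 and $V_T\le u_T$ finish the proof of (a).

**(b)** Put $B'=B+C$, with $C$ from (13). Fix any horizon $T'$. Let $v_t$ be vectors that depend only on the past and for which $p_{T'-t}(X_{t-1})+v_t$ is a distribution. Applying the hypothesis and (8) to this learner gives
$$E\sum_{t\le T'}\big(s_{T'-t}(X_{t-1},\xi_t)+v_t\cdot\xi_t\big)\le B'.\tag{15}$$

Let $T$ be large. Let $\sigma$ be the smaller of $T$ and the first time at which $z\ge4\sqrt T$. If round $t$ is a step of the current dissenter, let $y_t$ be the positive part of its depth before the step. Otherwise let $y_t=0$.

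Sum (15), with $v_t=0$, over all $T'\le2T$. Keep only the terms with $t\le\sigma$ and $T'-t<T$. For $k\le4\sqrt T$, the sum in (7) with $R=T$ is at least $c$. So (10) gives $\sum_{r<T}s_r(X_{t-1},\xi_t)\ge cy_t$, and hence
$$E\sum_{t\le\sigma}y_t\le CB'T.\tag{16}$$

For $h\ge2$, define $f(y)=3(h^2y-y^3)^+/(h^2-1)$ for $y\ge0$, and $f(y)=0$ for $y<0$. Then $0\le f\le Ch$, and $f$ is $C$-Lipschitz. Half its second difference equals $\frac32$ at zero and is at least $-12y^+/h^2$ elsewhere.

Now take $\Psi_t=F_{T-t}(z)+f(y)$ and define $b_t$ from it as in Section 5.2, so that $\|b_t\|\le C$. In every round $t\le\sigma$,
$$\Psi_t-\Psi_{t-1}\ge b_t\cdot\xi_t-12y_t/h^2-6\lambda_t-Ch\,\mathbf 1\{\text{the dissenter changes}\}.$$
This follows from Lemma 1 for a unanimous round, from (14) for a step of the current dissenter, and from $0\le f\le Ch$ for a change.

By (15) with $T'=T$, we have $E\sum_t\lambda_t\le B'$. For $t\le\sigma$, all coordinates of $p_{2T-t}(X_{t-1})$ are bounded below by an absolute constant. We may therefore use (15) with $T'=2T$ and $v_t=-cb_t\mathbf 1_{t\le\sigma}$. This gives $-E\sum_{t\le\sigma}b_t\cdot\xi_t\le CB'$.

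Finally, $\Psi_0\ge\frac34\sqrt T$. Since $F_r(z)\le EY_r^2/(2z)$ and $F_0(z)\le\frac12$, we also have $\Psi_\sigma\le\frac14\sqrt T+Ch$. Summing over rounds and using (16),
$$\tfrac12\sqrt T\le CB'T/h^2+CB'+Ch\,(EN_T+1).$$
Choose $h$ to be a large absolute multiple of $\sqrt{B'}\,T^{1/4}$. For large $T$, the first two terms on the right sum to at most $\frac14\sqrt T$, and the claim follows. □

## 7 Discussion and Future Work

With three experts, a bounded error requires order $T^{1/6}$ switches when the horizon is known and order $T^{1/4}$ when it is not. The difference comes from the end of the game. Moving the last expert is most expensive when few rounds remain, and only an adversary that knows $T$ can shorten its ladder in time.

We have not determined the sharp constant in Theorem 2. For $m$ of order $T^{1/3}$ or larger, we show only that $V_T-V_{T,m}=O(T^{-1/2})$. The main open question concerns more experts. Our construction needs two different splits to be optimal at once, so that the adversary is rarely forced to switch. Such a tie also holds in the four-expert limit, whereas for five experts only one rank-based split is globally optimal [5, 6]. It would be interesting to know whether the exponent $3$ survives in either case.

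## References

[1] Y. Abbasi-Yadkori, P. L. Bartlett and V. Gabillon. Near minimax optimal players for the finite-time 3-expert prediction problem. *NIPS*, 2017.

[2] A. Altarovici, J. Muhle-Karbe and H. M. Soner. Asymptotics for fixed transaction costs. *Finance and Stochastics*, 2015.

[3] J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. *COLT*, 2018.

[4] E. Bayraktar, I. Ekren and X. Zhang. Finite-time 4-expert prediction problem. *Communications in Partial Differential Equations*, 2020.

[5] J. Calder and N. Drenska. The finite-horizon five-expert prediction problem. arXiv:2609.38035, 2026.

[6] J. Calder and N. Drenska. On prediction from expert advice with more than five experts. arXiv:2610.05186, 2026.

[7] T. M. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.

[8] N. Drenska and R. V. Kohn. Prediction with expert advice: a PDE perspective. *Journal of Nonlinear Science*, 2020.

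[9] W. Feller. *An Introduction to Probability Theory and Its Applications*, Volume I, third edition. Wiley, 1968.

[10] N. Gravin, Y. Peres and B. Sivan. Towards optimal algorithms for prediction with expert advice. *SODA*, 2016.

[11] V. A. Kobzar, R. V. Kohn and Z. Wang. New potential-based bounds for prediction with expert advice. *COLT*, 2020.

[12] A. Mandelbaum, L. A. Shepp and R. J. Vanderbei. Optimal switching between a pair of Brownian motions. *Annals of Probability*, 1990.
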